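\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\Img}{\operatorname{Im}}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{Step #1:}\quad}

\title{Recoding and Conversion Problems in Hidden Markov Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two hidden Markov models can generate the same output process although the
linear map relating them has negative entries and no probabilistic meaning.
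We determine how their hidden paths are related. For finite models with positive
transition probabilities that are non-singular, as almost all models are, the
output laws agree if and only if one hidden path, together with independent
noise, can be recoded into the other by an invertible finite-window code that
keeps the outputs. For positive models that may be singular, such a code exists
if and only if the two families of matrices are similar after their nilpotent
parts are removed. We also determine the cost of converting a model with
$d\ge2$ hidden states and $d_Y\ge2$ outputs into one in which the output and the
next state are conditionally independent. The minimum numbers of states that
occur on open sets of models are exactly the integers from the generic rank of
$d_Y\times d\times d$ tensors to $d\min(d,d_Y)$. With two outputs, all of
$d,\ldots,2d$ occur, which answers a question of Hayashi.
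\end{abstract}

\section{Introduction}\label{s1}
A hidden Markov process consists of a hidden path $(X_t)$ and an observed path
$(Y_t)$. In its general form, it is described by non-negative matrices
$\vec W=(W_y)_{y\in\cY}$, where $W_y(x|x')$ is the probability of emitting $y$
and moving from $x'$ to $x$. The law of the observed path does not determine
$\vec W$. The equivalence problem, which goes back to Blackwell and Koopmans
\cite{BK}, asks how two descriptions of one law are related. Ito, Amari and
Kobayashi \cite{IAK} gave an algebraic answer. For non-singular models, it says
that $W_y'=TW_yT^{-1}$ with an invertible matrix $T$. Hayashi \cite{H} introduced
the name \emph{$\cY$-indexed transition matrix} for $\vec W$, and studied the
infinitesimal changes that cannot be observed.

However, $T$ has negative entries in general, so this answer says nothing about
the hidden paths. When $T$ is a permutation, the two paths differ by a renaming
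of the states. For a general $T$, it is not clear whether they describe the same
mechanism in any sense. We can always resample the second path from its
posterior given the outputs, but this operation discards the first path and
usually reads infinitely many outputs. We call the search for a local relation
between the two paths the \emph{recoding problem}.

A second problem concerns the conventional form of the model, in which the output
and the next state are independent given the present state. Every general model
can be converted to this form by enlarging the hidden system \cite{VWD,V,H}. We
call the determination of the necessary number of states the \emph{conversion
problem}. With two outputs, the two forms have the same number of identifiable
parameters, and Hayashi \cite[Section 9]{H} asked whether some general model
nevertheless cannot be reduced to the conventional form.

In this paper, we treat both problems with one operation. We cut a transition
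into two halves, and record the hidden state at the cut. We call this operation
a \emph{move}. First, we show that any two equivalent non-singular models with
positive transition probabilities are joined by finitely many moves.
Consequently, after independent noise is attached, their hidden paths are related
by an invertible code that reads only a fixed finite window. In this sense, the
observed law identifies the hidden path up to a local recoding. We also give the
necessary and sufficient condition for such a code when the positive models are
singular.

Further, we show that the cost of the conversion is governed by the rank of
$\vec W$ regarded as a three-way tensor, and we find all the costs that occur on
open sets of models. In particular, a model with two outputs may need twice as
many states in the conventional form, and this phenomenon is stable under
perturbation.

Section \ref{s2} states the results. Section \ref{s3} derives finite-window codes
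from moves and finds their invariant. Section \ref{s4} constructs the moves.
Section \ref{s5} treats the conversion problem.

\section{Summary of obtained results}\label{s2}
\subsection{Recoding problem}
We fix a finite set $\cY$ with $d_Y:=|\cY|\ge2$. A \emph{$\cY$-indexed matrix} is
a family $\vec W=(W_y)_{y\in\cY}$ of real $d\times d$ matrices. Their rows and
columns are indexed by a set $\cX$. We write $|\vec W|:=\sum_yW_y$, and
$W_w:=W_{y_n}\cdots W_{y_1}$ for a word $w=y_1\cdots y_n$. The empty word gives
the identity $I$. The symbols $u$, $e_x$ and $D(v)$ denote the all-one vector, a
standard basis vector and the diagonal matrix with diagonal $v$.

A vector, a matrix or a family is \emph{positive} when all its entries are
strictly positive. Two families are \emph{similar} when $W'_y=TW_yT^{-1}$ for one
invertible $T$ and all $y$. A non-negative $\vec W$ is \emph{irreducible} when
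$|\vec W|$ is, and it is a \emph{transition matrix} when $u^T|\vec W|=u^T$.

An irreducible transition matrix has a unique stationary distribution $\pi$. It
defines a stationary process $(X_t,Y_t)_{t\in\bZ}$ in which $(Y_t,X_t)=(y,x)$
follows $X_{t-1}=x'$ with probability $W_y(x|x')$. Its \emph{output law} gives the
word $w$ the probability $u^TW_w\pi$. A transition matrix is of
\emph{independent type} when $W_y=WD(V_y)$, where $W$ is a column-stochastic
matrix and $V_y(x')$ is the probability of emitting $y$ at $x'$.
We use the following conditions.
\begin{description}
\item[(P)] $\vec W$ is positive, or it is of independent type with $W$ positive
and $V_y\ne0$ for every $y$.
\item[(N)] $\vec W$ is \emph{non-singular}, i.e., the vectors $W_w\pi$ span
$\bR^d$, and so do the vectors $W_w^Tu$.
\end{description}
Condition (P) allows deterministic emissions. Hence, it covers all three models
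of \cite{H} when their transition probabilities are positive. Condition (N) is
Condition (E1) of \cite{H}, and it holds almost everywhere
(see Step 1 in Section \ref{s5-2}).

For a $\cY$-indexed matrix, we set
\[
\cI_n:=\sum_{|w|=n}\Img W_w,\qquad \cK_n:=\bigcap_{|w|=n}\Ker W_w .
\]
These sequences are monotone, and they satisfy $\cI_{n+1}=\sum_yW_y\cI_n$ and
$\cK_{n+1}=\bigcap_yW_y^{-1}\cK_n$. So, they are constant for $n\ge d$. Their
limits $\cI$ and $\cK$ are invariant under every $W_y$. The family induced on
$\cI/(\cI\cap\cK)$ is called the \emph{core} of $\vec W$. It is what remains after
the nilpotent parts are removed, and it is computed by linear algebra.

Two $\cY$-indexed matrices, possibly of different sizes, differ by a \emph{move}
when, in one of the two orders,
\begin{equation}\label{move}
W_y=R_yS,\qquad W'_y=SR_y\qquad(y\in\cY)
\end{equation}
with rectangular matrices $R_y$ and $S$. Note that $S$ does not depend on $y$.
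The move is \emph{non-negative} when $R_y$ and $S$ are non-negative. It is
\emph{stochastic} when, in addition, $S$ and $\sum_yR_y$ have column sums one.

Finally, let $(U_t)_{t\in\bZ}$ be independent uniform variables on $[0,1)$ that
are independent of $(X_t,Y_t)_{t\in\bZ}$, and set $Z_t:=(X_t,Y_t,U_t)$. A
\emph{finite-window code} maps $(Z_t)$ to the sequence
$(\phi(Z_{t-k},\ldots,Z_{t+k}))_{t\in\bZ}$, where $k$ is a constant and $\phi$ is
measurable. Primed symbols refer to a second model $\vec W'$.

\begin{theorem}\label{T1}
For two $\cY$-indexed transition matrices $\vec W$ and $\vec W'$ satisfying
{\rm (P)}, the following conditions are equivalent.
\begin{description}
\item[(A1)] The cores of $\vec W$ and $\vec W'$ are similar.
\item[(A2)] A finite chain of stochastic moves through irreducible transition
matrices joins $\vec W$ to $\vec W'$.
\item[(A3)] A finite-window code maps $(Z_t)$ to a process with the law of
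$(Z'_t)$, keeps every $Y_t$, and has a finite-window inverse almost surely.
\item[(A4)] A finite-window code of $(Z_t)$ generates $(X'_t)$ such that
$(X'_t,Y_t)$ is the stationary process of $\vec W'$, and the same holds with the
two models exchanged.
\end{description}
\end{theorem}

\begin{theorem}\label{T2}
When both models satisfy {\rm (P)} and {\rm (N)}, the conditions
{\rm (A1)--(A4)} are also equivalent to the following.
\begin{description}
\item[(A5)] $\vec W$ and $\vec W'$ have the same output law.
\end{description}
\end{theorem}

Condition (N) cannot be dropped from Theorem \ref{T2}. For example, take
$W_y=W/d_Y$ with a positive invertible stochastic matrix $W$ of size two. This
model has the same output law as a one-state model, but its core has dimension two.

\subsection{Conversion problem}
For an irreducible transition matrix $\vec W$, let $\kappa(\vec W)$ be the minimum
number of states of an independent-type model that has the same output law. We
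allow any initial distribution for the latter model, and we do not require it to
be irreducible.

We regard $\vec W$ as an element of $\bR^{d_Y}\otimes\bR^d\otimes\bR^d$. Its rank
$\rank\vec W$ is the minimum $k$ for which it lies in the image of
\[
\psi_k:(v_i,a_i,b_i)_{i=1}^k\mapsto\sum_{i=1}^kv_i\otimes a_i\otimes b_i .
\]
Its non-negative rank $\rank_+\vec W$ is defined in the same way with non-negative
vectors. The \emph{generic rank} $r(d,d_Y)$ is the minimum $k$ for which the
differential of $\psi_k$ is surjective at some point. Each summand varies in a set
of dimension $2d+d_Y-2$, so that
\begin{equation}\label{generic}
r(d,d_Y)\ge\frac{d^2d_Y}{2d+d_Y-2}>\frac13\,d\min(d,d_Y).
\end{equation}
Let $\Theta$ be the set of positive $\cY$-indexed transition matrices on $d$ states.

\begin{theorem}\Label{T3}
Assume $d\ge2$. Every $\vec W\in\Theta$ satisfies $\kappa(\vec W)\le d\min(d,d_Y)$,
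and almost every $\vec W\in\Theta$ satisfies $\kappa(\vec W)\ge r(d,d_Y)$. For
each integer $k$ with
\[
r(d,d_Y)\le k\le d\min(d,d_Y),
\]
the relation $\kappa=k$ holds on a non-empty open subset of $\Theta$. When
$d_Y=2$, this range is $d\le k\le2d$.
\end{theorem}

Thus, a count of parameters does not give the cost. An independent-type model with
$k$ states has $k(k+d_Y-2)$ parameters, and the general model has $d^2(d_Y-1)$
identifiable parameters \cite{H}. For $d_Y=d$, this count suggests about
$d^{3/2}$ states, whereas almost every model needs more than $d^2/3$ states.

For weakly dependent models, the cost is given by the ordinary tensor rank up to
an additive error of at most $3d$. Given a positive distribution $q$ on $\cY$ and
$0<t<1$, we set
\[
W^t_y:=tW_y+(1-t)q_y\pi u^T .
\]
That is, with probability $1-t$, the model emits an independent letter and resets
its hidden state.

\begin{theorem}\label{T4}
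Let $\vec W$ be an irreducible transition matrix on $d$ states satisfying
{\rm (N)}. For all sufficiently small $t>0$, depending on $\vec W$ and $q$, we have
\[
\rank\vec W-1\le\kappa(\vec W^t)\le\rank\vec W+3d .
\]
\end{theorem}

\subsection{Outline of remaining parts}
Section \ref{s3} proves (A2) $\Rightarrow$ (A3) $\Rightarrow$ (A4) $\Rightarrow$
(A1), and derives Theorem \ref{T2} from Theorem \ref{T1}. The main implication
(A1) $\Rightarrow$ (A2) is proved in Section \ref{s4}, with three auxiliary lemmas
shown in the appendices. Section \ref{s5} proves Theorems \ref{T3} and \ref{T4},
and can be read directly after Section \ref{s3-1}.

\section{Moves and finite-window codes}\label{s3}
\subsection{Algebraic preparation}\label{s3-1}
\begin{lemma}\label{Lcore}
Two $\cY$-indexed matrices that differ by a move have similar cores.
\end{lemma}

\begin{proof}
From \eqref{move}, we have $SW_w=W'_wS$, $W'_wW'_y=SW_wR_y$ and
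$W_yW_w=R_yW'_wS$. These relations give $\cI'_{n+1}\subset S\cI_n\subset\cI'_n$
and $\cK_n\subset S^{-1}\cK'_n\subset\cK_{n+1}$. Hence, $S\cI=\cI'$ and
$S^{-1}\cK'=\cK$. So, $S$ induces a similarity of the cores.
\end{proof}

The next lemma is the standard uniqueness of a minimal linear realization
\cite{Sch,IAK}.

\begin{lemma}\label{Lreal}
Assume that $BA_wC=B'A'_wC'$ for all words $w$, where $\vec A$ and $\vec A'$ have
sizes $c$ and $c'$. Assume also that the columns of the matrices $A'_wC'$ span
$\bR^{c'}$ and that the matrices $B'A'_w$ have trivial common kernel. Then,
$c'\le c$. If $c'=c$, the families $\vec A$ and $\vec A'$ are similar.
\end{lemma}

\begin{proof}
Consider the assignment $\sum_wA_wCv_w\mapsto\sum_wA'_wC'v_w$ on finite sums. It
is well defined by the kernel condition, and it maps an invariant subspace of
$\bR^c$ onto $\bR^{c'}$ by the spanning condition. It intertwines $A_y$ and $A'_y$.
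\end{proof}

\subsection{Codes and their invariant}
\begin{proof}[Proof of {\rm (A2)} $\Rightarrow$ {\rm (A3)}]
A composition of finite-window codes is a finite-window code. So, it is enough to
treat one stochastic move \eqref{move}. Consider the stationary chain
\[
\cdots\longrightarrow X_{t-1}\stackrel{S}{\longrightarrow}X'_{t-1}
\stackrel{R}{\longrightarrow}(Y_t,X_t)\stackrel{S}{\longrightarrow}X'_t
\longrightarrow\cdots .
\]
Then, $(X_t,Y_t)$ is the process of $\vec W$, and $(X'_t,Y_t)$ is that of
$\vec W'$. Given the whole path $(X,Y)$, the variables $X'_{t-1}$ are independent,
and the law of $X'_{t-1}$ is proportional to
$R_{Y_t}(X_t|\cdot)S(\cdot|X_{t-1})$. We cut $[0,1)$ into intervals whose lengths
are these conditional probabilities. We replace $U_t$ by the index $X'_{t-1}$ of
the interval containing it and by its relative position $\tilde U_t\in[0,1)$ in
this interval. This is a finite-window code from $(X,Y,U)$ to
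$(X,X',Y,\tilde U)$ with a finite-window inverse. The variables $\tilde U_t$ are
independent, uniform, and independent of $(X,X',Y)$.

Similarly, given $(X',Y)$, the variables $X_t$ are independent with laws
proportional to $S(X'_t|\cdot)R_{Y_t}(\cdot|X'_{t-1})$. Hence, the same
construction recodes $(X',Y,U')$ invertibly into a process with the law of
$(X,X',Y,\tilde U)$. We compose the first code with the inverse of the second.
\end{proof}

The implication (A3) $\Rightarrow$ (A4) is immediate.

\begin{proof}[Proof of {\rm (A4)} $\Rightarrow$ {\rm (A1)}]
Let $X'_t$ be a function of $Z_{t-k},\ldots,Z_{t+k}$, and set $n:=k+1+d+d'$. For
words $\alpha,\beta$ of length $n$ and states $a,b\in\cX'$, we define
\begin{align*}
\ell_{a,\alpha}(x)&:=\Pr(X'_0=a,\ Y_1\cdots Y_n=\alpha,\ X_n=x),\\
\rho_{b,\beta}(x)&:=\Pr(Y_1\cdots Y_n=\beta,\ X'_n=b\mid X_0=x).
\end{align*}
Take any word $w$, and set $N:=2n+|w|$. We calculate the probability of the event
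$\{X'_0=a,\ Y_1\cdots Y_N=\alpha w\beta,\ X'_N=b\}$ in the two models. The Markov
property at the times $n$ and $n+|w|$ gives
\begin{equation}\label{twoways}
\rho_{b,\beta}^T\,W_w\,\ell_{a,\alpha}
=(e_b^TW'_\beta)\,W'_w\,(\pi'(a)W'_\alpha e_a).
\end{equation}
The variable $X'_0$ is determined by the time $k$. So, $\ell_{a,\alpha}$ lies in
the image of a product of $n-k\ge d$ matrices $W_y$, and hence in $\cI$.
Similarly, $X'_n$ depends only on the times from $n-k$ on. So,
$\rho_{b,\beta}^T$ has a product of $n-k-1\ge d$ matrices $W_y$ as a right factor,
and it vanishes on $\cK$.

On the right-hand side of \eqref{twoways}, the vectors $\pi'(a)W'_\alpha e_a$ span
$\cI'$, and the covectors $e_b^TW'_\beta$ have common kernel $\cK'$. Thus, both
sides descend to the cores, and Lemma \ref{Lreal} applies. It shows that the core
of $\vec W'$ is not larger than that of $\vec W$. By symmetry, the dimensions are
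equal, and Lemma \ref{Lreal} gives (A1).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2} from Theorem \ref{T1}]
Clearly, (A3) implies (A5). Under (A5), we have $u^TW_w\pi=u^TW'_w\pi'$ for all
$w$. Due to (N), Lemma \ref{Lreal} applies in both directions. Hence, $\vec W$ and
$\vec W'$ are similar, and so are their cores.
\end{proof}

\begin{remark}
The path $X$ is really needed in (A4). Assume that $\vec W'$ is positive and
non-singular, that $d'\ge2$, and that all $W'_y$ are invertible. Suppose that a
finite-window code generated $X'$ from $(Y,U)$ alone. Then, the posterior of
$X'_0$ would depend only on finitely many outputs. Given a past word $w\alpha$ and
a future word $\beta$, this posterior is proportional to
$(u^TW'_\beta)_x(W'_\alpha W'_w\pi')_x$. For long $\alpha$ and $\beta$, it could
not depend on $w$. Hence, $W'_w\pi'$ would be proportional to $\pi'$ for all $w$,
which contradicts (N).
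\end{remark}

\section{Construction of moves}\label{s4}
\subsection{Notations with non-negative moves}
In this section, the matrices are not required to be stochastic. We write
$\vec W\approx\vec W'$ when a finite chain of non-negative moves joins them and
all its members are non-negative and irreducible. We repeatedly use the matrix
\[
J:=I+\epsilon uu^T\qquad(\epsilon>0)
\]
of a suitable size. It is positive. For any compact set of positive matrices $M$,
the products $J^{-1}M$ and $MJ^{-1}$ are positive when $\epsilon$ is small.

\begin{lemma}\label{Lnorm}
If two transition matrices satisfy $\vec W\approx\vec W'$, then {\rm (A2)} holds.
A transition matrix satisfying {\rm (P)} is related by $\approx$ to a positive
$\cY$-indexed matrix.
\end{lemma}

\begin{proof}
A move preserves the spectral radius of $|\vec W|$, so this radius is one along
the chain. Consider one move \eqref{move} of the chain. Let $h'$ be a positive
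vector with $h'^T|\vec W'|=h'^T$, and set $h^T:=h'^TS$. Then,
$h^T\sum_yR_y=h'^T$ and $h^T|\vec W|=h^T$. So, $h\neq0$, and irreducibility shows
that $h$ is positive. The matrices $D(h')SD(h)^{-1}$ and $D(h)R_yD(h')^{-1}$ form
a stochastic move between $D(h)W_yD(h)^{-1}$ and $D(h')W'_yD(h')^{-1}$. These
normalized families do not depend on the scale of the Perron--Frobenius vectors.
Hence, the new moves form a chain with the original ends.

For the second statement, let $W_y=WD(V_y)$ as in (P). We set $S:=J$ and
$R_y:=J^{-1}WD(V_y)$ with $J^{-1}W$ positive. Then, $SR_y=W_y$, and $R_yS$ is
positive because $V_y\ne0$.
\end{proof}

\begin{lemma}\label{Lsim}
If positive $\vec W$ and $\vec W'$ have similar cores, there exist positive and
mutually similar $\vec A$ and $\vec A'$ with $\vec W\approx\vec A$ and
$\vec W'\approx\vec A'$.
\end{lemma}

\begin{lemma}\label{Lpath}
Let $\Phi(s)$, $s\in[0,1]$, be a continuous path of invertible matrices. If
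$F^s_y:=\Phi(s)F_y\Phi(s)^{-1}$ is positive for all $s$ and $y$, then
$\vec F^0\approx\vec F^1$.
\end{lemma}

Next, let $\cZ$ be a finite alphabet, and let $C$ be a function on $\cZ^{n+1}$
whose values are positive $d\times d$ matrices. Its \emph{block presentation} is
the $\cZ$-indexed matrix
\[
\widehat C_{z_n}:=\sum_{z_0,\ldots,z_{n-1}}
|z_1\cdots z_n\rangle\langle z_0\cdots z_{n-1}|\otimes C(z_0,\ldots,z_n),
\]
where the vectors $|w\rangle$ are the standard basis of $\bR^{\cZ^n}$. For $n=0$,
this means $\widehat C_z=C(z)$. A block presentation is irreducible. For
$\cZ'\subset\cZ$, we denote the restriction of $C$ to $\cZ'^{\,n+1}$ by
$C|_{\cZ'}$. Its block presentation is formed over the alphabet $\cZ'$.

\begin{lemma}\label{Lblock}
{\rm (1)} If $C(z_0,\ldots,z_n)=W_{z_k}$ for a fixed $k$, then
$\widehat C\approx\vec W$.

{\rm (2)} For every $C$ as above, there exists a positive $\cZ$-indexed matrix
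$\vec F$ that is similar to $\widehat C$ and satisfies
$(F_z)_{z\in\cZ'}\approx\widehat{C|_{\cZ'}}$ for every non-empty
$\cZ'\subset\cZ$.
\end{lemma}

Lemmas \ref{Lsim}, \ref{Lpath} and \ref{Lblock} are proved in Appendices
\ref{AA}, \ref{AB} and \ref{AC}. Due to Lemmas \ref{Lcore}, \ref{Lnorm} and
\ref{Lsim}, the implication (A1) $\Rightarrow$ (A2) follows from the next theorem.

\begin{theorem}\label{T5}
If two positive $\cY$-indexed matrices are similar, then $\vec W\approx\vec W'$.
\end{theorem}

To apply Lemma \ref{Lpath}, we need a path of positive similar families, and the
original hidden system need not contain one. We construct such a path on a larger
system. An auxiliary random bit sequence tells the model whether to use the
coordinates of $\vec W$ or those of $\vec W'$, and the parameter of the path is
the bias of the bits.

\subsection{Positive change of coordinates along a word}
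Let $W'_y=TW_yT^{-1}$ with both families positive, and let $\pi$ be a positive
Perron--Frobenius vector of $|\vec W|$. Then, $T\pi$ is an eigenvector of
$|\vec W'|$ for its spectral radius. After replacing $T$ by $-T$ if necessary, we
may assume that $T\pi$ is positive.

\begin{lemma}\label{Lbridge}
For every sufficiently large $L$ and every word $y_1\cdots y_L$, there exist
invertible matrices $G_0=I,G_1,\ldots,G_L=T$ such that $G_jW_{y_j}G_{j-1}^{-1}$ is
positive for $1\le j\le L$. The same holds with $G_0=T$ and $G_L=I$.
\end{lemma}

\begin{proof}
\step1
Let all entries of $\vec W$ and $\vec W'$ lie in $[a,b]$ with $a>0$. For
$0\le j\le L$, we set
\[
\pi_j:=W_{y_j}\cdots W_{y_1}\pi,\qquad h_j^T:=u^TW_{y_L}\cdots W_{y_{j+1}} .
\]
The number $c:=h_j^T\pi_j$ does not depend on $j$. So, $\Pi_j:=\pi_jh_j^T/c$ is a
projection, and
\[
\Pi_jW_{y_j}=W_{y_j}\Pi_{j-1}
=\frac{(W_{y_j}\pi_{j-1})(h_j^TW_{y_j})}{h_j^TW_{y_j}\pi_{j-1}} .
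\]
The entries of the last matrix are at most $b^2/a$. We fix $\theta\in(0,1)$ with
$(1-\theta)b^2/a<a$, and define
\[
G_j:=\Pi_j+\theta^{-j}(I-\Pi_j)\qquad(0\le j\le L-1).
\]
Then, $G_0=I$ and $G_j^{-1}=\Pi_j+\theta^j(I-\Pi_j)$. For $1\le j\le L-1$, the matrix
\[
G_jW_{y_j}G_{j-1}^{-1}=\theta^{-1}\big(W_{y_j}-(1-\theta)W_{y_j}\Pi_{j-1}\big)
\]
is positive.

\step2
With $G_L:=T$, the last factor is
\begin{equation}\label{last}
TW_{y_L}G_{L-1}^{-1}
=(1-\theta^{L-1})\frac{(T\pi_L)h_{L-1}^T}{c}+\theta^{L-1}TW_{y_L}.
\end{equation}
The vector $T\pi_L=W'_{y_L}\cdots W'_{y_1}T\pi$ is the image of a positive vector
under $W'_{y_L}$. Hence, each of its entries is at least
$\frac{a}{bd}\|T\pi_L\|_1$. We have $c=\|\pi_L\|_1\le\|T^{-1}\|\,\|T\pi_L\|_1$
with the $\ell^1$ operator norm, and the entries of $h_{L-1}$ are at least $da$.
Therefore, the entries of the fraction in \eqref{last} are at least
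$a^2/(b\|T^{-1}\|)$. This bound does not depend on $L$ or on the word. So,
\eqref{last} is positive for all words when $L$ is large.

\step3
For the opposite direction, we apply Steps 1 and 2 to $\vec W'$, $T^{-1}$ and
$T\pi$, and multiply the resulting matrices by $T$ from the right.
\end{proof}

\subsection{Proof of Theorem \ref{T5}}
We fix $L$ as in Lemma \ref{Lbridge}. For each word of length $L$ and each of the
two directions, we fix one sequence $G_0,\ldots,G_L$, and call it a
\emph{bridge}. Let $\cZ:=\cY\times\{0,1\}$, and write its elements as $z=(y,\xi)$.

\step1
We define a slowly varying mode. Given a two-sided sequence $(\xi_t)$, let
\[
E:=\{t\mid\xi_{t-2L}=\cdots=\xi_t=1\},
\]
and set $\mu_t:=1$ when $E$ meets $[t-L,t]$ and $\mu_t:=0$ otherwise. If $t\in E$
and $t+1\notin E$, then $\xi_{t+1}=0$, and none of $t+1,\ldots,t+2L+1$ lies in
$E$. Hence, every finite run of equal symbols in $(\mu_t)$ has length at least
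$L+1$. We call $\tau$ a \emph{switching time} when $\mu_\tau\ne\mu_{\tau+1}$. Two
switching times differ by more than $L$.

\step2
We assign an invertible matrix $H_t$ to each time of a sequence
$(z_t)\in\cZ^{\bZ}$. Suppose that $t=\tau+j$ with a switching time $\tau$ and
$1\le j\le L$. Then, $H_t$ is the $j$-th matrix of the bridge from $T^{\mu_\tau}$
to $T^{\mu_{\tau+1}}$ along $y_{\tau+1}\cdots y_{\tau+L}$, where $T^0=I$. At all
other times, we set $H_t:=T^{\mu_t}$.

The bridges do not overlap, and their ends agree with $T^{\mu_t}$. So,
$H_tW_{y_t}H_{t-1}^{-1}$ is a factor of a bridge, or equals $W_{y_t}$ or
$W'_{y_t}$. It is positive in every case. Moreover, $H_t$ is a fixed function $H$
of $z_{t-4L},\ldots,z_{t+L}$. With $N:=5L+1$ and $k:=4L+1$, we obtain a function
\begin{equation}\label{defC}
C(z_0,\ldots,z_N):=H(z_1,\ldots,z_N)\,W_{y_k}\,H(z_0,\ldots,z_{N-1})^{-1}
\end{equation}
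with positive values. It equals $W_{y_k}$ when all the bits are $0$, and it equals
$W'_{y_k}$ when all the bits are $1$.

\step3
Let $\vec F$ be the positive $\cZ$-indexed matrix given by Lemma \ref{Lblock} (2)
for this $C$. We define $\cY$-indexed matrices by
\[
F^s_y:=(1-s)F_{(y,0)}+sF_{(y,1)}\qquad(0\le s\le1).
\]
All of them are positive. We apply Lemma \ref{Lblock} (2) with
$\cZ'=\cY\times\{0\}$ and with $\cZ'=\cY\times\{1\}$, and then Lemma \ref{Lblock}
(1). This gives
\begin{equation}\label{ends}
\vec F^0\approx\vec W,\qquad\vec F^1\approx\vec W' .
\end{equation}

\step4
We show that all $\vec F^s$ are similar. Due to \eqref{defC}, the block diagonal
matrix $\sum_w|w\rangle\langle w|\otimes H(w)$ gives a similarity between
$\widehat C$ and the block presentation of $(z_0,\ldots,z_N)\mapsto W_{y_k}$.
After the tensor factors are reordered, the latter becomes
$(Q_\xi\otimes B_y)_{(y,\xi)}$. Here, $\vec B$ is the block presentation of
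$(y_0,\ldots,y_N)\mapsto W_{y_k}$, and $Q_\xi$ acts on $(\bR^2)^{\otimes N}$ as
\[
Q_\xi(v_0\otimes\cdots\otimes v_{N-1})
=(u^Tv_0)\,v_1\otimes\cdots\otimes v_{N-1}\otimes e_\xi .
\]
Hence, $F_{(y,\xi)}=\Gamma(Q_\xi\otimes B_y)\Gamma^{-1}$ with one invertible
$\Gamma$. The matrix
\[
g_s:=\begin{pmatrix}1-s&-s\\ s&1+s\end{pmatrix}
\]
has determinant one, and satisfies $u^Tg_s=u^T$ and $g_se_0=(1-s)e_0+se_1$.
Therefore,
\[
(1-s)Q_0+sQ_1=g_s^{\otimes N}\,Q_0\,(g_s^{\otimes N})^{-1}.
\]
That is, $F^s_y=\Phi(s)F^0_y\Phi(s)^{-1}$ with
$\Phi(s):=\Gamma(g_s^{\otimes N}\otimes I)\Gamma^{-1}$. Lemma \ref{Lpath} gives
$\vec F^0\approx\vec F^1$. Together with \eqref{ends}, this proves Theorem
\ref{T5}, and completes the proofs of Theorems \ref{T1} and \ref{T2}.
\hfill$\Box$

\begin{remark}
The segment $\vec F^s$ connects our result with the local equivalence of \cite{H}.
Assume that $|\vec W|$ has spectral radius one, and let $h_B$ be a left
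Perron--Frobenius vector of $|\vec B|$. Then, $h^T:=(u\otimes h_B)^T\Gamma^{-1}$
is fixed by every $|\vec F^s|$ and every $\Phi(s)$. Hence, one conjugation by
$D(h)$ turns the whole segment into transition matrices. After this conjugation,
its velocity at each point has the form $([F^s_y,A])_y$ with $A^Tu=0$. So, it lies
in the indistinguishable subspace $\mathcal L_{2,\vec F^s}$ of \cite{H}.
\end{remark}

\begin{remark}
For a single matrix, chains of moves are the strong shift equivalences of Williams
\cite{Wil,LM}. Versions with labels appear in the theory of sofic shifts
\cite{Nasu}. Lemma \ref{Lpath} adapts the path theorem of Kim and Roush, for which
we refer to Boyle, Kim and Roush \cite{BKR}. Lemma \ref{Lsim} adapts
\cite[Theorem 3.1 and Lemma 3.5]{BKR} and the zero extensions of Maller and Shub
\cite{MS}. The mode in Step 1 is a simple marker construction in the spirit of
Krieger \cite{Kr}. See \cite{SFT} for recent progress on a single integer matrix.
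Results on a single matrix do not give Theorem \ref{T5}. Indeed, a chain for
$|\vec W|$ need not preserve the outputs, and separate chains for the matrices
$W_y$ need not share $S$.

Equivalent weighted automata are known to be joined by non-negative intertwining
matrices; see \cite{BLS} for natural numbers and \cite{SW} for non-negative reals.
That relation is weaker than (A2). It also joins equivalent models whose cores are
not similar, and Theorem \ref{T1} excludes an invertible finite-window code for
such models.
\end{remark}

\section{Conditionally independent case}\label{s5}
\subsection{Bounds by tensor ranks}
\begin{lemma}\label{Lrank}
An irreducible transition matrix $\vec W$ has the following properties.
\begin{enumerate}
\item[\rm(1)] $\kappa(\vec W)\le\rank_+\vec W\le d\min(d,d_Y)$.
\item[\rm(2)] Under {\rm (N)}, we have $\kappa(\vec W)\ge\rank\vec W$ and
$\kappa(\vec W)\ge d$.
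\item[\rm(3)] Assume that each $e_x$ is a limit of positive multiples of vectors
$W_\alpha\pi$, and also a limit of positive multiples of vectors $W_\beta^Tu$.
Then, $\kappa(\vec W)=\rank_+\vec W$.
\item[\rm(4)] Every transition matrix $\vec W'$ sufficiently close to $\vec W$
satisfies $\kappa(\vec W')\ge\kappa(\vec W)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Write $W_y=\sum_{i=1}^kV_y(i)a_ib_i^T$ with non-negative non-zero terms,
normalized by $\sum_yV_y(i)=u^Ta_i=1$. Then, $\sum_ib_i=u$. So, the matrix $A$
with columns $a_i$ and the matrix $S$ with rows $b_i^T$ are column-stochastic, and
$W_y=AD(V_y)S$. One move gives the independent-type model $(SA)D(V_y)$. With the
initial distribution $S\pi$, it has the same output law. For the second
inequality, we use one term for each pair $(y,x')$, or one term for each pair
$(x,x')$.

(2) Let $\bar W_y=\bar WD(V_y)$ be a model on $k$ states that has the same output
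law for an initial distribution $P$. For all words $\alpha$ and $\beta$, we have
\begin{equation}\label{three}
u^TW_\beta W_yW_\alpha\pi
=\sum_{i=1}^kV_y(i)\,(u^T\bar W_\beta\bar W)_i\,(\bar W_\alpha P)_i .
\end{equation}
Under (N), we can choose $d$ words $\alpha$ and $d$ words $\beta$ such that the
vectors $W_\alpha\pi$ and $W_\beta^Tu$ form two bases. Then, \eqref{three} gives
$\rank\vec W\le k$. Lemma \ref{Lreal} gives $d\le k$.

(3) All the factors in \eqref{three} are non-negative. By the assumption, $\vec W$
is therefore a limit of tensors of non-negative rank at most $k$. Such tensors
form a closed set \cite{LC}, because the third factors stay bounded when the other
two factors are normalized to be distributions. So, $\rank_+\vec W\le k$, and (1)
gives the equality.

(4) The output law is continuous at an irreducible transition matrix. The
independent-type models on $k$ states, together with their initial distributions,
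form a compact set. Hence, the condition $\kappa\le k$ passes to the limit.
\end{proof}

\subsection{Proof of Theorem \ref{T3}}\label{s5-2}
We write $r:=r(d,d_Y)$ and $n:=\min(d,d_Y)$.

\step1
For each $k$ with $d+1\le k\le dn$, we construct an irreducible $\vec W^*$ with
\begin{equation}\label{star}
\kappa(\vec W^*)=\rank_+\vec W^*=k .
\end{equation}
We identify $\cX$ with $\bZ/d\bZ$, and name $n$ of the outputs $0,\ldots,n-1$.
Consider the $dn$ edges $x'\to x'+y$ with label $y\in\{0,\ldots,n-1\}$. We choose
$k$ of them, including the $d$ edges with label $1$ and the loop at the state $0$.
We give this loop probability $2/3$, and divide the remaining $1/3$ equally among
the other chosen edges from $0$. At every other state, we give equal probabilities
to the chosen edges. This defines $\vec W^*$.

On the support of $\vec W^*$, any two of $y,x,x'$ determine the third. The support
of a non-negative rank-one tensor is a product set. So, each term of a
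non-negative decomposition covers at most one edge, and $\rank_+\vec W^*=k$.

The matrix $W^*_0$ is diagonal, and its entries other than $2/3$ are at most
$1/2$. Hence, $(\frac32W^*_0)^j\to e_0e_0^T$. Since $W^*_1$ is a weighted cyclic
permutation, the vectors $(W^*_1)^i(W^*_0)^j\pi$ and the covectors
$u^T(W^*_0)^j(W^*_1)^i$ satisfy the assumption of Lemma \ref{Lrank} (3). This
proves \eqref{star}.

These limits also show that $\vec W^*$ satisfies (N). Condition (N) is the
non-vanishing of certain minors, which are rational functions of $\vec W$. Hence,
it holds almost everywhere in $\Theta$.

\step2
The upper bound of the theorem is Lemma \ref{Lrank} (1). For the lower bound, let
$\nu$ be the map that divides the column $x'$ of every $W_y$ by
$\sum_{y,x}W_y(x|x')$. It preserves both ranks, and it identifies the set of
positive tensors with $\Theta\times(0,\infty)^d$. By Sard's theorem, the tensors
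of rank less than $r$ form a null set. By Fubini's theorem, they also form a null
set in $\Theta$. So, Lemma \ref{Lrank} (2) gives $\kappa\ge r$ almost everywhere.

\step3
Let $r\le k\le dn$. The differential of the polynomial map $\psi_k$ is surjective
on a dense open set. If $k\ge d+1$, we approximate a non-negative decomposition of
$\vec W^*$ by a positive point of this set. A small neighborhood of this point
contains an open set whose image under $\nu\circ\psi_k$ is open in $\Theta$ and
arbitrarily close to $\vec W^*$. On this image, Lemma \ref{Lrank} (1) gives
$\kappa\le k$, while \eqref{star} and Lemma \ref{Lrank} (4) give $\kappa\ge k$.

A tensor with an invertible slice has rank at least $d$, so that $r\ge d$. Thus,
only the case $k=d=r$ remains. In this case, the same argument gives an open
subset of $\Theta$ with $\kappa\le d$. On its non-singular part, which is open and
non-empty, Lemma \ref{Lrank} (2) gives $\kappa=d$.

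Finally, let $d_Y=2$. The pairs for which $W_0$ is invertible and $W_0^{-1}W_1$
has $d$ distinct real eigenvalues form an open set of tensors of rank $d$. Hence,
$r=d$ by Sard's theorem. \hfill$\Box$

\begin{example}
For $d=d_Y=2$ and $k=4$, Step 1 gives
\[
W_0=\begin{pmatrix}2/3&0\\0&1/2\end{pmatrix},\qquad
W_1=\begin{pmatrix}0&1/2\\1/3&0\end{pmatrix}.
\]
This model and all nearby positive models need exactly four states in the
independent type, although the two-state general model and the two-state
independent-type model both have four identifiable parameters.
\end{example}

\subsection{Proof of Theorem \ref{T4}}
The model $\vec W^t$ has the stationary distribution $\pi$. A subspace that
contains $\pi$ and is invariant under all $W^t_y$ is invariant under all $W_y$.
The same holds for $u$ and the transposed matrices. So, $\vec W^t$ satisfies (N).
Since $\vec W^t-t\vec W$ has rank one, Lemma \ref{Lrank} (2) gives the lower bound.

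For the upper bound, write $\vec W=\sum_{i=1}^kv_i\otimes a_i\otimes b_i$ with
$k=\rank\vec W$. For a large constant $c$, all the factors of
\[
\vec A:=\sum_{i=1}^k(v_i+cq)\otimes(a_i+c\pi)\otimes(b_i+cu)
\]
are non-negative. Expanding the product, we can write
\[
W_y(x|x')=A_y(x|x')-q_yM_1(x,x')-\pi(x)M_2(y,x')-M_3(y,x)
\]
with real matrices $M_1,M_2,M_3$. Set $\lambda:=(1-t)/(3t)$. Then,
\begin{align*}
t^{-1}W^t_y(x|x')=A_y(x|x')&+q_y\big(\lambda\pi(x)-M_1(x,x')\big)\\
&+\pi(x)\big(\lambda q_y-M_2(y,x')\big)+\big(\lambda q_y\pi(x)-M_3(y,x)\big).
\end{align*}
For small $t$, the three brackets are non-negative matrices. Each has a side of
length $d$, and hence has non-negative rank at most $d$. Thus,
$\rank_+\vec W^t\le k+3d$, and Lemma \ref{Lrank} (1) completes the proof.
\hfill$\Box$

\begin{example}
The conversion problem contains the complexity of matrix multiplication. We
identify the space of real $n\times n$ matrices with $\bR^d$, $d=n^2$, in such a
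way that the identity matrix is $u$ and the trace is $u^T/n$. Let $L_{ij}$ be the
left multiplication by the matrix unit $e_ie_j^T$. For a small $\epsilon>0$,
consider the $n^2+1$ positive matrices $uu^T$ and $uu^T+\epsilon L_{ij}$.

A non-zero common invariant subspace is a left ideal, so it contains an element of
non-zero trace. Applying $uu^T$, we see that it contains the identity and is the
whole space. Therefore, a scalar multiplication and a diagonal conjugation turn
this family into a positive non-singular transition matrix $\vec W$. Its rank
differs by at most one from the tensor rank $R_n$ of $n\times n$ matrix
multiplication over $\bR$. For $t$ sufficiently small, depending on $n$, Theorem
\ref{T4} gives
\[
R_n-2\le\kappa(\vec W^t)\le R_n+3n^2+1 .
\]
So, these models with $d$ hidden states need $d^{\,\omega/2+o(1)}$ states in the
independent type, where $\omega$ is the exponent of matrix multiplication \cite{BCS}.
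\end{example}

\begin{remark}
The decomposition \eqref{three} into past, present and future is the basis of
tensor methods for hidden Markov models \cite{AMR,HGKD}. For the non-negative
ranks that occur on open sets of tensors, see \cite{QCL}. Those ranks do not by
themselves determine $\kappa$, because $\kappa$ is a minimum over all models with
the given output law, including models whose cores are larger than that of
$\vec W$. Parts (3) and (4) of Lemma \ref{Lrank} handle this minimum.
\end{remark}

\section{Conclusion}
For models satisfying (P), we have shown that the core is a complete invariant of
the hidden path under invertible finite-window codes that use independent noise
and keep the outputs. When the models are also non-singular, the output law
determines the hidden path up to such a code. Thus, the similarity of \cite{IAK}
can then be realized by finitely many probabilistic operations. We have also found
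all the conversion costs that occur on open sets, and have related the cost for
weakly dependent non-singular models to the tensor rank.

Several problems remain. Our proof gives no useful bound on the length of the
window. We have not classified irreducible models outside Condition (P). Finally,
the proof of (A4) $\Rightarrow$ (A1) shows that a code in one direction cannot
enlarge the core. It is natural to ask whether the hidden path of a positive
non-singular model can be generated, with a finite window, from that of every
positive model with the same output law.

\appendix
\section{Proof of Lemma \ref{Lsim}}\label{AA}
\step1
We call $\vec A$ an \emph{extension} of $\vec W$ when it is similar to a family
\[
\begin{pmatrix}W_y&M_y\\N_y&0\end{pmatrix},
\]
where all $M_y$ vanish or all $N_y$ vanish. The added block may be empty. This
relation depends only on the similarity classes. The displayed family differs from
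$\vec W$ by a move, so an extension has a core similar to that of $\vec W$.

If $\cK_1\neq\{0\}$ or $\cI_1\ne\bR^d$, an adapted basis shows that $\vec W$ is an
extension of a smaller family. Otherwise, $\vec W$ is its own core. Hence, both
$\vec W$ and $\vec W'$ are obtained from their common core by finitely many
extensions.

\step2
Two extensions of one family $\vec B$, given by $(M_y,N_y)$ and $(M'_y,N'_y)$,
have the common extension
\[
\begin{pmatrix}B_y&M_y&M'_y\\N_y&0&0\\N'_y&0&0\end{pmatrix}.
\]
We apply this fact repeatedly to the two sequences of Step 1, filling a
rectangular array of extensions. This gives one family that is obtained by
finitely many extensions from $\vec W$ and also from $\vec W'$.

\step3
It remains to show that every extension of a positive $\vec W$ is similar to a
positive $\vec A$ with $\vec A\approx\vec W$. Then, induction along the two
sequences of Step 2 proves the lemma. Since transposition preserves moves, we may
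assume $N_y=0$. The conjugation by
$\left(\begin{smallmatrix}I&-Z\\0&I\end{smallmatrix}\right)$ replaces $M_y$ by
$M_y+W_yZ$. Taking $Z$ with large positive entries, we may assume that $M_y$ is
positive. For small $\epsilon$, the matrices
\[
S:=J\begin{pmatrix}I\\0\end{pmatrix},\qquad
R_y:=\begin{pmatrix}W_y&M_y\end{pmatrix}J^{-1}
\]
are positive. We have $R_yS=W_y$, and $A_y:=SR_y$ is a positive family similar to
the extension. \hfill$\Box$

\section{Proof of Lemma \ref{Lpath}}\label{AB}
By compactness, we can fix $J$ such that $J^{-1}F^s_y$ is positive for all $s$ and
$y$. The move with $S=J$ and $R_y=J^{-1}F^s_y$ joins $\vec F^s$ to the positive
family $E_y:=J^{-1}F^s_yJ$. Let $g:=\Phi(s')\Phi(s)^{-1}$. When $|s-s'|$ is
smaller than a constant independent of $s$, the matrices
\[
S':=gJ,\qquad R'_y:=J^{-1}F^s_yg^{-1}
\]
are positive. They satisfy $R'_yS'=E_y$ and $S'R'_y=F^{s'}_y$. Hence,
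$\vec F^s\approx\vec F^{s'}$. A fine partition of $[0,1]$ gives the statement.
\hfill$\Box$

\section{Proof of Lemma \ref{Lblock}}\label{AC}
\step1
Let $n\ge1$. Assume that two functions with positive values have the form
\begin{equation}\label{fact}
C(z_0,\ldots,z_n)=B(z_1,\ldots,z_n)A(z_0),\qquad
C^-(z_1,\ldots,z_n)=A(z_1)B(z_1,\ldots,z_n),
\end{equation}
where $A$ and $B$ take non-negative rectangular matrices as values. We define
\begin{align*}
S&:=\sum_{z_0,\ldots,z_{n-1}}|z_1\cdots z_{n-1}\rangle\langle z_0\cdots z_{n-1}|
\otimes A(z_0),\\
R_{z_n}&:=\sum_{z_1,\ldots,z_{n-1}}|z_1\cdots z_n\rangle\langle z_1\cdots z_{n-1}|
\otimes B(z_1,\ldots,z_n).
\end{align*}
Then, $R_zS=\widehat C_z$ and $SR_z=\widehat{C^-}_z$. So,
$\widehat C\approx\widehat{C^-}$. Since \eqref{fact} remains valid on a
subalphabet, we also have $\widehat{C|_{\cZ'}}\approx\widehat{C^-|_{\cZ'}}$.

\step2
We prove (1). If $k\ge1$, we use \eqref{fact} with $A=I$ and $B=W_{z_k}$. If
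$k=0$, we use it with $A(z)=W_z$ and $B=I$. In both cases, $C^-$ has the same form
as $C$ with one variable fewer. Repeating this reduction, we arrive at $\vec W$.

\step3
We prove (2) by induction on $n$, for all sizes $d$. For $n=0$, we take
$\vec F=\widehat C$. For $n\ge1$, we choose $J$ of size $|\cZ|d$ and set
\[
A(z):=J(|z\rangle\otimes I),\qquad
B(z_1,\ldots,z_n):=\Big(\sum_{z_0}\langle z_0|\otimes C(z_0,\ldots,z_n)\Big)J^{-1}.
\]
Both are positive when $\epsilon$ is small, and the first relation of \eqref{fact}
holds. The second relation defines the function
\[
C^-(z_1,\ldots,z_n)
=J\Big(\sum_{z_0}|z_1\rangle\langle z_0|\otimes C(z_0,\ldots,z_n)\Big)J^{-1}
\]
with positive values. In $\widehat{C^-}$, we remove $J$ by a conjugation, and move
the new tensor factor $\bR^{\cZ}$ to the front. The result is $\widehat C$. So,
$\widehat{C^-}$ is similar to $\widehat C$. By Step 1, the family $\vec F$ given
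by the induction hypothesis for $C^-$ has the required properties for $C$.
\hfill$\Box$

\end{document}
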